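# A Note on the Bias of Learning Probabilistic Circuits: Only Deterministic Families Are Unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fit a probabilistic circuit (PC) by maximum likelihood and draw one point from it. When does that point follow the true distribution? For deterministic and decomposable PCs of known structure it always does, at every sample size. We prove a converse that allows hidden variables. Consider any rationally parameterized model that is closed under soft evidence, such as an arbitrary smooth and decomposable PC, a restricted Boltzmann machine, or a determinantal point process. Either the model is exactly the family of a deterministic and decomposable PC over the same variables, or its worst-case bias with $M$ samples is $\Omega(1/M)$.

## 1 INTRODUCTION

Leland and Choi [12, 13] bound the sample complexity of deterministic and decomposable PCs by viewing maximum likelihood estimation (MLE) as empirical estimation at each sum node. The empirical estimator is also unbiased, and we observe that the learned circuit inherits this property. Averaged over the training set, its output is exactly the true distribution, even though it generates points it has never seen. This note asks whether any other circuit can do the same.

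The closest earlier result is due to Mano [14], who shows that the MLE coincides with the minimum variance unbiased estimator for decomposable graphical models. The converse there is argued within graphical models, using the irrationality theorem of Geiger, Meek and Sturmfels [8]. Eriksen [7] studies exact inference in context-specific decomposable models, and Vos and Wu [16] study a different, divergence-based notion of unbiasedness. All of these concern exponential families. A non-deterministic PC is generally not one: it has hidden variables and singularities, and its likelihood can have several maxima.

We answer the question for every smooth and decomposable PC, and for every rationally parameterized model closed under soft evidence. The main step shows that a bias of $o(1/M)$ *forces* such a model to be an exponential family. We then construct a deterministic circuit for it.

## 2 PRELIMINARIES

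**Notation** Outcomes form a set $\mathcal X\subseteq\{0,1\}^d$. Given $M$ independent samples from $P$, we write $N$ for their count vector, $\bar P=N/M$ for the empirical distribution, and $\hat P$ for the learned distribution. Vectors are multiplied and exponentiated coordinatewise, and $p_A$ is the restriction of $p$ to $A$. No three vertices of the cube are collinear, and a plane contains at most four, in which case they form a parallelogram.

### 2.1 BIAS OF MAXIMUM LIKELIHOOD

**Definition 2.1 (Models).** A *model* $\mathcal M$ is the closure of the image of a nonempty open semialgebraic set under a rational map whose values are distributions with support $\mathcal X$. It is *closed under soft evidence* if, for every $P\in\mathcal M$ and every affine function $w$ of the variables, the normalization of $Pe^{w}$ lies in $\mathcal M$.

Examples include Markov random fields with hidden variables and free unary potentials, and determinantal point processes with a free positive definite kernel $L$.

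**Definition 2.2 (Bias).** Fix a rule that returns a maximizer $\hat P\in\mathcal M$ of the likelihood, breaking ties arbitrarily or at random. Its *worst-case bias* is
$$b(M)=\sup_{P\in\mathcal M}D_{\mathsf{TV}}(\mathbb E_P[\hat P]\,\|\,P).$$

### 2.2 PROBABILISTIC CIRCUITS

A PC [5] is a rooted acyclic graph of sum nodes, product nodes and leaves $\mathbb 1[X_i=b]$. Each sum node has its own probability vector of edge weights. The *family* of a structure is the set of distributions obtained as all weights vary freely.

**Definition 2.3.** A PC is *smooth* if the children of each sum node involve the same variables, and *decomposable* if the children of each product node involve disjoint variables. It is *deterministic* if the children of each sum node have disjoint supports.

All our PCs are smooth and decomposable. Positive factors on their edges or leaves can be absorbed into normalized weights, working from the leaves up [15]. Hence their families are models closed under soft evidence.

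A *tree* of a PC starts at the root and follows one edge at each sum node and all edges at each product node. It visits no node twice. Under determinism each outcome has a unique tree, and $P(x)=\prod_{e\in\mathsf{tree}(x)}\theta_e$.

## 3 LEARNING DETERMINISTIC CIRCUITS

In a deterministic PC, the MLE of a weight $\theta_{n,c}$ is the fraction of the samples reaching $n$ that continue to $c$ [10]. Weights at unreached nodes do not affect $\hat P$.

**Proposition 3.1.** *For a deterministic PC, $\mathbb E[\hat P]=P$ for every $M\ge1$. Moreover, $\mathbb E[L(\hat P)]\le\mathbb E[L(\bar P)]$ for every convex function $L$.*

*Proof.* As in [13], reveal the choices of the samples one sum node at a time, in topological order. Fix $x$, and consider the product of the estimated weights on the revealed part of $\mathsf{tree}(x)$. Suppose the next node $n$ belongs to this tree. If the product is nonzero, some sample used the last sum edge above $n$ in the tree, or there is no such edge. Either way, some sample reaches $n$, so the estimated weights at $n$ have conditional mean $\theta_n$. Iterating gives $\mathbb E[\hat P(x)]=P(x)$.

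The vector of edge counts is sufficient. It is also complete: under arbitrary positive edge weights $z$, its value $t$ has probability proportional to a constant times $z^t$. Thus $\hat P$ is the conditional expectation of $\bar P$ given the edge counts, and Jensen's inequality applies. □

## 4 CHARACTERIZATION OF UNBIASED MODELS

**Theorem 4.1.** *Let $\mathcal M$ be a model closed under soft evidence, with any maximum likelihood rule. The following are equivalent.*

*(a) $\mathcal M$ is the family of a deterministic PC over the same variables.*

*(b) $\mathbb E[L(\hat P)]\le\mathbb E[L(\bar P)]$ for all $M$, all $P\in\mathcal M$ and all convex $L$.*

*(c) $b(M)=0$ for all $M$.*

*(d) $\liminf_{M\to\infty}M\,b(M)=0$.*

**Corollary 4.2.** *For every smooth and decomposable PC structure, either some deterministic structure has exactly the same family, or $b(M)=\Omega(1/M)$.*

Proposition 3.1 gives (a)⇒(b), linear functions $L$ give (b)⇒(c), and (c)⇒(d) is immediate. Through Section 4.3 we assume (d) and restrict $M$ to a subsequence on which $Mb(M)\to0$.

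The proof has four steps: (1) use strong evidence to isolate exactly unbiased Poisson problems, (2) analyze those with at most four outcomes, (3) deduce that $\mathcal M$ is a full-dimensional part of an exponential family, and (4) build the circuit and rule out a boundary.

### 4.1 ISOLATING A FEW OUTCOMES

For nonnegative vectors let $\Delta(z,s)=\sum_x\big(z_x\log(z_x/s_x)-z_x+s_x\big)$. Then
$$\sum_x(\sqrt{z_x}-\sqrt{s_x})^2\le\Delta(z,s)\le\sum_x(z_x-s_x)^2/s_x.\tag{1}$$
The vector $M\hat P$ minimizes $\Delta(N,\cdot)$ over the cone $\mathcal K=\{tP:t\ge0,\ P\in\mathcal M\}$.

If a set is a smooth manifold near a positive vector $s$, its *score space* at $s$ is $\{v:sv\text{ is tangent}\}$, with inner product $\sum_xs_xv(x)v'(x)$. The next lemma is a form of the classical relation between bias and mixture curvature [2]. It is proved in Appendix A.1.

**Lemma 4.3 (Curvature).** *Let $S$ be a closed set of nonnegative vectors that is smooth near a positive $s\in S$, with orthonormal score basis $(v_i)$. Let $N$ have independent Poisson coordinates with means $\lambda s$. If $S$ is a cone and $s$ a distribution, $N$ may instead count $\lambda$ samples from $s$. Let $\hat s$ minimize $\Delta(N/\lambda,\cdot)$ over $S$. If $\lambda(\mathbb E[\hat s]-s)\to0$ along a sequence $\lambda\to\infty$, then*
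$$\sum_i\nabla^2\Psi(s)(sv_i,sv_i)=0$$
*for every smooth $\Psi$ vanishing on $S$ near $s$. In particular, if $\sum_xg_x\log s_x$ is constant on $S$ near $s$, then $\sum_xg_x\sum_iv_i(x)^2=0$.*

We use standard facts about semialgebraic sets [3]. They have finitely many components and admit smooth stratifications, and semialgebraic functions are continuous on a dense open set. Since the parameterization is rational, a polynomial vanishing on a nonempty relatively open subset of $\mathcal K$ vanishes on all of $\mathcal K$. Removing a proper subvariety therefore leaves a dense, relatively open set $\mathcal K^\circ\subseteq\mathcal K$ of positive vectors with two properties.

- **(R1)** For each $A\subseteq\mathcal X$ and $p\in\mathcal K^\circ$, the closure of $\{q_A:q\in\mathcal K\}$ is a smooth manifold near $p_A$, and the projection from $\mathcal K^\circ$ to it is a submersion.
- **(R2)** Let $V_p$ be the score space of $\mathcal K$ at $p$, and let $a_x\in V_p^*$ be evaluation at $x$. Every family of functionals $\sum_xg_xa_x$ with $g\in\{0,\pm1\}^{\mathcal X}$ has the same rank at all $p\in\mathcal K^\circ$.

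By closure under soft evidence, $V_p$ contains all affine functions.

For an affine $w$, put $H=\{x\in\mathcal X:w(x)>0\}$ and $Y=\{x\in\mathcal X:w(x)=0\}$. When $H\neq\emptyset$, define the *fiber* and the *slice*
$$\mathcal F(e)=\{q\in\mathcal K^\circ:q_H=e\},\qquad S(e)=\overline{\{q_Y:q\in\mathcal F(e)\}}.$$
By (R1), $S(p_H)$ is locally a fiber of a submersion. It is thus smooth near $p_Y$, with score space $\{v_Y:v\in V_p,\ v_H=0\}$, and its curvature at $p_Y$ depends continuously on $p$.

Call $p\in\mathcal K^\circ$ *generic* if, for every $(H,Y)$, the distances from any fixed vectors to $\mathcal F(e)$ and to $S(e)$ are continuous at $e=p_H$. Here $e$ ranges over the projection of $\mathcal K^\circ$. These functions are semialgebraic, and it suffices to test rational vectors. By (R1) and Baire's theorem, generic points are dense.

**Lemma 4.4 (Slices are exactly unbiased).** *Let $p$ be generic, $S=S(p_H)$ and $\lambda>0$. There is a randomized rule $k\mapsto\hat s(k)$ minimizing $\Delta(k,\lambda s)$ over $s\in S$ such that, for every $s\in S$,*
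$$\mathbb E_{k\sim\mathrm{Poisson}(\lambda s)}[\hat s(k)]=s.$$

*Proof sketch.* Apply the evidence $e^{\tau w}$ with $\tau$ growing in $M$. Outcomes in $H$ are seen so often that their masses become known, outcomes in $Y$ have Poisson counts, and the rest disappear. A bias of $o(1/M)$ in probabilities is a bias of $o(1)$ in counts. Appendix A.2 has the full proof. □

### 4.2 THE MODEL LIES IN AN EXPONENTIAL FAMILY

Fix $p\in\mathcal K^\circ$. A *relation* is a vector $g$ with $\sum_xg_xa_x=0$. A *square relation* is a relation with entries $1,-1,1,-1$ around a parallelogram in $\mathcal X$ and zeros elsewhere.

**Lemma 4.5 (Planar dependencies).** *Suppose $Y$ lies in a plane. Modulo $\operatorname{span}\{a_x:x\in H\}$, every minimal dependent subset of $(a_y)_{y\in Y}$ has at most two elements or is the support of a square relation.*

*Proof sketch.* By Lemmas 4.3 and 4.4, a curve on two outcomes must be a ray through the origin, and a hypersurface involving all four outcomes must have odds ratio one. Dependencies on three outcomes are impossible. Appendix A.3 has the full proof. □

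This local information determines all relations.

**Lemma 4.6.** *Square relations span the space of relations.*

*Proof.* Call a set *bad* if it contains the support of a relation outside the span of the square relations. Lemma 4.5 implies:

> (∗) If $Y$ lies in a plane, $Y'\subseteq Y$ and $H\cup Y'$ is bad, then $H\cup Y''$ is bad for some $Y''\subseteq Y'$ with $|Y''|\le2$.

Indeed, write the restriction of the relation to $Y'$ as a sum of minimal dependencies modulo $H$. Each is a multiple of a square relation or extends to a relation on $H$ and at most two more points. What remains is supported on $H$.

Suppose the lemma fails, and let $Q$ be a minimal face of the cube with $\mathcal X\cap Q$ bad. Single points are not bad, so $m=\dim Q\geq1$. We work inside $\mathcal X\cap Q$, extending affine functions on $Q$ to be negative off $Q$. Write $\bar x$ for the antipode of $x$ in $Q$, and call $\{w\ge0\}$ a *threshold set*.

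*Step 1: every minimal bad threshold set $B$ equals $\{w\ge0\}$ for some $w$ whose zero set is an antipodal pair.*

Choose $w$ defining $B$ with the largest possible zero set $Y$. Then $Y\ne\emptyset$. If $|Y|\ge3$, perturb $w$, without changing $B$, so that it vanishes only on a two-dimensional face of $\operatorname{conv}Y$. By (∗), deleting some vertex of that face leaves $B$ bad. The smaller set is again a threshold set, a contradiction. So $|Y|\le2$.

Let $Q'$ be the smallest face of the cube containing $Y$, and let $\delta$ be Hamming distance to $Q'$, an affine function. If $B\not\subseteq Q'$, then for a suitable $t>0$ the function $w-t\delta$ defines $B$ with more zeros. Hence $B\subseteq Q'$, so $Q'=Q$ and $Y$ is antipodal.

In particular, every bad threshold set contains an antipodal pair.

*Step 2: rotating about the pair.*

Fix a pair $y,\bar y$ from Step 1, and let $W$ be the space of affine functions on $Q$ vanishing on it. The hyperplanes $w(z)=0$, for the other vertices $z$ of $Q$, divide $W$ into chambers. Call a chamber bad if $\{w>0\}\cup\{y,\bar y\}$ is bad for $w$ in it. Step 1 gives a bad chamber.

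Leave a bad chamber through a wall at which $w(z)$ turns negative. A generic $w_0$ on this wall vanishes exactly at the vertices $y,z,\bar y,\bar z$ of $Q$. Let $H=\{w_0>0\}$. If $z\notin\mathcal X$, then $H\cup\{y,\bar y\}$ is bad. Otherwise, by (∗), one of
$$H\cup\{y,z\},\qquad H\cup\{\bar y,z\},\qquad H\cup\{y,\bar y\}$$
is bad. The first two are threshold sets, and they contain no antipodal pair because $w_0(\bar x)=-w_0(x)$. So the third is bad. In both cases the next chamber is bad, and therefore all chambers are bad.

Choose coordinates on $Q$ with $y=(1,\dots,1)$, and take $w=mx_1-\sum_ix_i$. Then $\{x_1=1\}\cup\{\bar y\}$ is bad. Every relation is orthogonal to $1-x_1\in V_p$, so a relation on this set vanishes at $\bar y$. Thus the face $\{x_1=1\}$ is bad, contradicting the choice of $Q$. □

### 4.3 CONSTRUCTING THE CIRCUIT

For a subspace $V\subseteq\mathbb R^{\mathcal X}$ and a positive vector $p$, let $\kappa_p=\sum_iv_i^2$, where $(v_i)$ is a basis of $V$ orthonormal under $p$. Write $he^V=\{he^v:v\in V\}$.

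**Lemma 4.7.** *Let $V$ contain the affine functions and let $h$ be positive. If $\kappa_p\in V$ for all $p\in he^V$, then the closure of the set of distributions in $he^V$ is the family of a deterministic PC over the given variables.*

*Proof sketch.* By induction, we find two disjoint sets of outcomes that are translates of each other and whose indicators lie in $V$. The choice between them becomes a bottom sum node. Appendix A.4 has the full proof. □

We also use Birch's theorem [11]. The mean of the sufficient statistic maps a closed discrete exponential family homeomorphically onto the convex hull of the statistic's values. On positive distributions this is an analytic diffeomorphism onto the relative interior. The MLE is the unique member with the empirical mean.

*Proof of (d)⇒(a) in Theorem 4.1.* By Lemma 4.6 and (R2), $V_p=V$ does not depend on $p\in\mathcal K^\circ$. The odds ratio of each square relation is locally constant on $\mathcal K^\circ$. This is a polynomial identity, so it holds throughout. Hence $\mathcal K^\circ$ is an open subset of $he^V$ for some $h$.

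Apply Lemma 4.3 to $S=\mathcal K$ and each $g\perp V$. It gives $\kappa_p\in V$ on an open subset of $he^V$, and then everywhere by analyticity. By Lemma 4.7, $\mathcal M$ is contained in the family $\mathcal E$ of a deterministic PC and is the closure of an open subset of $\mathcal E$.

Suppose $\mathcal M\ne\mathcal E$. We show that the boundary causes a large bias, as in [4]. In mean coordinates, $\mathcal M$ is a proper semialgebraic subset of a polytope and is the closure of its interior. Its boundary separates the open polytope, so it has a stratum of codimension one there. Near a point $\mu$ of this stratum, $\mathcal M$ is one closed side of a smooth hypersurface. If $\nu$ is the inward unit normal, there is a constant $C$ with
$$\nu\cdot(\mu'-\mu)\ge-C\|\mu'-\mu\|^2\quad\text{for all }\mu'\in\mathcal M.$$
Sample from the distribution with mean $\mu$. By the central limit theorem, with probability bounded below, the empirical mean $\bar\mu$ lies in $\mathcal M$ and satisfies $\nu\cdot(\bar\mu-\mu)\ge M^{-1/2}$. On that event the fitted mean $\hat\mu$ equals $\bar\mu$. By (1), $\mathbb E\|\hat\mu-\mu\|^2=O(1/M)$. Therefore
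$$\nu\cdot(\mathbb E[\hat\mu]-\mu)\ge cM^{-1/2}-O(1/M)$$
for some $c>0$, contradicting (d). □

### 4.2 LIMITS OF THE THEOREM

*Closure under soft evidence is needed.* Let $X_1,X_2$ be independent coins. Let $X_3$ be a third coin if $X_1\vee X_2=1$, and $0$ otherwise. If no sample tosses the third coin, the fitted model never tosses it, so the proof of Proposition 3.1 gives $b(M)=0$. Soft evidence on $X_3$ makes $X_1$ and $X_2$ dependent, so this model is not a PC family.

*No fixed range of sample sizes suffices.* For $k\ge3$, take outcomes $x_1,\dots,x_k,y_1,\dots,y_k$, with variables $X_{ij}$ indicating $\{x_i,y_j\}$. The model $\prod_iP(x_i)=\prod_jP(y_j)$ is closed under soft evidence. For $M<k$ it contains every empirical distribution, so $b(M)=0$. Its only relation, up to scale, has $2k$ terms. Hence (d) fails by Lemma 4.6.

## 5 CONCLUSION

Among models closed under soft evidence, unbiased maximum likelihood characterizes the families of deterministic and decomposable PCs. Every other such model has worst-case bias at least $c/M$ for large $M$. The constant $c$ depends on the model, and our proof does not estimate it. Relating it to circuit size is a natural next step, as is classifying the unbiased models that are not closed under soft evidence.

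## A PROOFS

### A.1 PROOF OF LEMMA 4.3

Put $z=N/\lambda$. Since $\Delta(z,\hat s)\le\Delta(z,s)$, inequality (1) shows that all moments of $\sqrt\lambda(\hat s-s)$ are bounded. By the implicit function theorem, $\hat s$ is a smooth function of $z$ near $s$. Its derivative at $s$ is the projection onto the tangent space, orthogonal for the inner product $\sum_xu_xu'_x/s_x$. In the Poisson case, therefore,
$$\lambda\,\mathbb E[(\hat s-s)^{\otimes2}]\to\sum_i(sv_i)^{\otimes2}.$$
In the multinomial case $s^{\otimes2}$ is subtracted. This has no effect below, since $\Psi$ vanishes along the ray through $s$.

Multiply $\Psi$ by a cutoff so that it is compactly supported and vanishes on all of $S$. Taylor's theorem gives
$$0=\mathbb E[\Psi(\hat s)]=\nabla\Psi(s)\cdot(\mathbb E[\hat s]-s)+\tfrac12\mathbb E[\nabla^2\Psi(s)(\hat s-s,\hat s-s)]+O(\lambda^{-3/2}).$$
Multiply by $\lambda$ and take the limit. □

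### A.2 PROOF OF LEMMA 4.4

Define $\tau=\tau(M)\to\infty$ by $\lambda\sum_{x\in H}p_xe^{\tau w(x)}=M$. For $q\in\mathcal F(p_H)$, let $P^q\in\mathcal M$ be the normalization of $qe^{\tau w}$. Then
$$MP^q=\lambda qe^{\tau w}\,(1+O(1/M)).$$
Let $A_k$ be the event that $N_Y=k$ and no sample has $w<0$. Its probability under $P^q$ tends to the $\mathrm{Poisson}(\lambda q_Y)$ probability of $k$. Given $A_k$, the law of the sample does not depend on $q$.

Write $M\hat P=\lambda\hat qe^{\tau w}$ with $\hat q\in\mathcal K$. We have $\Delta(N,M\hat P)\le\Delta(N,MP^q)=MD_{\mathsf{KL}}(\bar P\|P^q)$. Agrawal [1] proves that, for any distribution $P$ on $\mathcal X$,
$$\mathbb E\big[\exp\big(\tfrac M2D_{\mathsf{KL}}(\bar P\|P)\big)\big]\le2^{|\mathcal X|-1}.$$
By (1), all moments of $\|\sqrt{M\hat P}-\sqrt{MP^q}\|$ are bounded. Hence $\hat q_H\to p_H$ in probability, and $\hat q_Y$ has bounded second moments. Pass to a subsequence on which, for every $k$, the law of $\hat q_Y$ given $A_k$ converges. Let $\hat s(k)$ have the limit law.

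*The rule is a minimizer.* Condition on $A_k$. By Skorokhod's representation we may assume $(\hat q_H,\hat q_Y)\to(p_H,\hat s(k))$ almost surely. Choose $q'\in\mathcal K^\circ$ within $1/M$ of $\hat q$ such that $\Delta(N,\lambda q'e^{\tau w})$ is within $1/M$ of the minimum. Since $q'_Y\in S(q'_H)$, genericity gives $\hat s(k)\in S$.

For any $r\in\mathcal F(p_H)$, genericity also gives points $r'\in\mathcal F(q'_H)$ with $r'\to r$. Compare $\Delta$ at $q'$ and $r'$. The terms on $H$ agree. The terms with $w<0$ are nonnegative for $q'$ and tend to zero for $r'$. Thus $\Delta(k,\lambda\hat s(k))\le\Delta(k,\lambda r_Y)$, and the points $r_Y$ are dense in $S$.

*The rule is unbiased.* Since $Mb(M)\to0$, we have $\mathbb E[\hat q_Y]\to q_Y$ under $P^q$. Uniform integrability gives the claim at $s=q_Y$. Comparison with $p_Y$ in (1) gives $\|\hat s(k)\|=O(1+\|k\|^2)$. The expectation is therefore continuous in $s$, and the claim extends to all of $S$. □

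### A.3 PROOF OF LEMMA 4.5

By (R2), a pattern of dependencies that holds at one point of $\mathcal K^\circ$ holds at all of them. Since $V_p$ contains the affine functions, any three distinct $a_x$ are independent. A dependency on at most three outcomes therefore implies $H\ne\emptyset$.

**One outcome.** *If $p$ is generic, $H\neq\emptyset$, $y\in Y$, and $a_y$ is nonzero modulo $H$, then $q_y$ is unbounded on $\mathcal F(p_H)$.*

Perturb $w$ so that $Y=\{y\}$ and $H$ is unchanged. The slice is one-dimensional. If it had a maximum $c>0$, unbiasedness at $c$ would force $\hat s(k)=c$ for all $k$. This contradicts unbiasedness at the other points.

**Two outcomes.** *If $Y=\{y,z\}$ and $a_y,a_z$ are nonzero and proportional modulo $H$, then they are equal modulo $H$.*

The slice is a plane curve near $p_Y$. By Lemmas 4.3 and 4.4, its curvature vanishes for generic $p$, hence for all $p\in\mathcal K^\circ$. Each of the finitely many components of a fiber therefore projects into a line.

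Fix a generic $p$. Let $c\in S(p_H)$ minimize $s_y+s_z$ and, subject to that, $s_y$. Unbiasedness at $c$ forces $\hat s=c$ almost surely under $c$. If $c_y>0$, the counts $(j,0)$ have positive probability for every $j$. Then $c$ maximizes $j\log s_y-\lambda(s_y+s_z)$ for every $j$, so $s_y\le c_y$ on the slice. This contradicts unboundedness. Thus $c_y=0$, and likewise $c_z=0$.

One of the lines therefore passes through the origin. On the corresponding component the score space of the slice is spanned by $(1,1)$, so $a_y=a_z$ modulo $H$. By (R2) this holds everywhere.

**A rule for pairs.** Now let $Y$ be a triangle or a parallelogram, and work modulo $H$. Take $i,j\in Y$, and let $B$ be the possibly empty set of points of $Y$ on one side of the line $ij$. Perturbing $w$ makes the positive set $H\cup B$ and the zero set $\{i,j\}$. We obtain:

> $[i,j\mid B]$: if $a_i,a_j$ are nonzero and proportional modulo $B$, they are equal modulo $B$.

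**Triangles.** For a minimal dependency $g_1a_1+g_2a_2+g_3a_3=0$, the rule gives $g_1=-g_2$, $g_2=-g_3$ and $g_3=-g_1$. This is impossible.

**Parallelograms, four outcomes.** Label the vertices $1,2,3,4$ cyclically. If they form a minimal dependency, the rule applied to the four sides shows that its coefficients are $g=(1,-1,1,-1)$. If $H=\emptyset$, this is a square relation.

Otherwise the slice has score space $g^\perp$, so $\sum_xg_x\log s_x$ is locally constant on it. With $u_x=1/p_x$, an orthonormal score basis satisfies $\sum_iv_i(x)^2=u_x-u_x^2/\sum_{y\in Y}u_y$. At generic $p$, Lemmas 4.3 and 4.4 give
$$0=\Big(\sum_Yg_xu_x\Big)\Big(\sum_Yu_x\Big)-\sum_Yg_xu_x^2=2(u_1u_3-u_2u_4).$$
Thus $p_1p_3=p_2p_4$ throughout $\mathcal K^\circ$. Differentiating shows that $g$ is a square relation.

**Parallelograms, three outcomes.** Suppose $\{1,2,3\}$ is minimally dependent. By $[1,3\mid2]$,
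$$a_3=a_1+\gamma a_2,\qquad\gamma\ne0.$$
If $a_1\notin\operatorname{span}(a_3,a_4)$, then $[1,2\mid3,4]$ gives $\gamma=-1$. If $a_3\notin\operatorname{span}(a_1,a_4)$, then $[2,3\mid1,4]$ gives $\gamma=1$. These cannot both hold, so $a_4$ is a nonzero vector in $\operatorname{span}(a_1,a_2)$.

Suppose $a_4$ is proportional to $a_1$. Then $\gamma=1$, and $a_4=a_1$ by $[1,4\mid\emptyset]$. So $a_4=-a_2$ modulo $a_3$, contradicting $[2,4\mid3]$. Symmetrically, $a_4$ is not proportional to $a_3$. Now $[2,4\mid1]$ and $[2,4\mid3]$ give $a_4=a_2$.

Consequently, near $p_Y$ for any $p\in\mathcal K^\circ$, the slice has the form
$$s_4/s_2=\text{const},\qquad s_3=(s_1+s_3)\,\varphi(s_2),\qquad\varphi'\ne0.$$
Apply Lemma 4.3 to $\Psi=s_3-(s_1+s_3)\varphi(s_2)$. The score $(1,0,1,0)$ keeps $s_2$ fixed and contributes zero. The score orthogonal to it keeps $s_1+s_3$ fixed and contributes a nonzero multiple of $\varphi''$. So $\varphi''=0$ at generic points, and hence at all points.

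On each component of a fiber, $q_3/(q_1+q_3)$ is then a nonconstant affine function of $q_2$ with values in $(0,1)$. There are finitely many components, so $q_2$ is bounded on the fiber. This contradicts the case of one outcome. □

### A.4 PROOF OF LEMMA 4.7

Call $A\subseteq\mathcal X$ an *event* if $\mathbb 1_A\in V$. To *split* a cone $he^V$ along a nonempty event $A$, replace each $x\in A$ by two outcomes with masses $(1-s)p_x$ and $sp_x$, where $s\in(0,1)$ is one new parameter. If $A^0,A^1$ are the two copies of $A$, this enlarges $V$ by $\mathbb 1_{A^1}$.

We first prove the following by induction on $|\mathcal X|$, for an arbitrary finite set $\mathcal X$.

**Claim.** *Suppose $V$ contains $1$ and separates points, and $\kappa_p\in V$ for all $p\in he^V$. Then $he^V$ arises from a single outcome by repeated splitting.*

Let $|\mathcal X|\ge2$. By Birch's theorem, $\mu=\sum_xp_xa_x$ is an analytic coordinate on $he^V$. It ranges over the interior $\Omega$ of the cone generated by the evaluations $a_x\in V^*$. We regard elements of $V$ as linear forms in $\mu$.

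Let $D$ be the Gram determinant of a fixed basis of $V$ under $p$. A split multiplies $D$ by the squared norm of $\mathbb 1_{A^1}-s\mathbb 1_A$, which is $p(A^0)p(A^1)/p(A)$. So whenever the conclusion of the Claim holds, $D$ is a product of integer powers of linear forms in $\mu$.

*Step 1: restrictions.* Let $w\in V$ have nonempty zero set $Y$. Suppose either that $w\le0$, or that $w$ is positive at exactly one point $x$. For $y\in Y$,
$$1/\kappa_{pe^{\tau w}}(y)=\min\Big\{\sum_zp_ze^{\tau w(z)}v(z)^2:v\in V,\ v(y)=1\Big\}.$$
As $\tau\to\infty$, this tends to the same minimum with the sum restricted to $Y$. In the second case, subtracting a multiple of $w$ makes $v(x)=0$ without changing $v_Y$. Hence $(Y,V|_Y,h_Y)$ satisfies the hypothesis of the Claim.

*Step 2: an invariant.* Let $K(x,y)=\sum_iv_i(x)v_i(y)$, and let $\partial_y$ differentiate with respect to $\mu$ in the direction $a_y$. Then $\partial_y\log p_x=K(x,y)$. Since $\kappa_p\in V$,
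$$\partial_y\log D=\sum_xp_xK(x,y)\kappa_p(x)=\kappa_p(y)=\partial_y\log p_y.$$
Thus $G_x=p_x/D$ is constant in the direction $a_x$. It is an analytic function of the restriction of $\mu$ to $V_x=\{v\in V:v(x)=0\}$.

Suppose $a_x$ is a vertex of $\operatorname{conv}\{a_y\}$. Choose a vertex $w$ of the nonempty, line-free polyhedron
$$\{w\in V:w(x)=1,\ w(y)\le0\text{ for }y\ne x\},$$
and let $Y$ be its zero set. Only multiples of $w$ vanish on $Y$, so $V_x\cong V|_Y$.

Along $pe^{\tau w}$, the restriction of $\mu$ to $V_x$ tends to the mean coordinate of $p_Y$. Computing $D$ in a basis adapted to $V=\mathbb Rw\oplus V_x$ shows that $G_x$ tends to a constant times $1/D_Y$, where $D_Y$ is the Gram determinant for $Y$. By Step 1 and induction, $G_x$ is a product of integer powers of linear forms on an open set, and so on all of $\Omega$. After cancellation, none of these forms vanishes in $\Omega$, since $G_x$ is finite and positive there.

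*Step 3: the forms are events.* The function $x\mapsto\log(G_x/h_x)$ lies in $V$, so taking convex combinations extends Step 2 to all outcomes:
$$G_x=c_x\prod_j\ell_j(\mu)^{\gamma_j(x)}.$$
Here the forms $\ell_j\in V$ are positive on $\Omega$ and pairwise nonproportional, and each $\gamma_j$ is a nonzero real vector. The functions $\log\ell_j$ are linearly independent modulo constants. Varying $\mu$ therefore shows that $1$ and the $\gamma_j$ span $V$.

The functions $1/\ell_j$ are also independent. So $\partial_xG_x=0$ gives $\gamma_j\ell_j=0$ on $\mathcal X$, and neither factor is constant. Next,
$$K(x,y)=\sum_j\gamma_j(x)\ell_j(y)/\ell_j(\mu)+\kappa_p(y)$$
is symmetric in $x$ and $y$. Taking differences in both arguments removes $\kappa_p$ and shows that $\gamma_j$ and $\ell_j$ are proportional modulo constants. Together with $\gamma_j\ell_j=0$, this lets us rescale so that $\ell_j=\mathbb 1_{A_j}$ and $\gamma_j=\varepsilon_j(\ell_j-1)$ with $\varepsilon_j\ne0$. Hence $1$ and the $\ell_j$ span $V$, and
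$$\frac{p_x}{p_y}=\frac{c_x}{c_y}\prod_jp(A_j)^{\varepsilon_j(\ell_j(x)-\ell_j(y))}.\tag{2}$$
Formulas of this shape appear in the theory of rational MLEs [6, 9], whose results we do not need.

*Step 4: two events are translates.* For an event $A$, define the multilinear polynomial
$$Z_A(z)=\sum_{x\in A}h_x\prod_jz_j^{\ell_j(x)}.$$
Distinct outcomes give distinct monomials. Among the irreducible non-monomial factors of all $Z_A$ with $A\neq\emptyset$, choose $f$ with the fewest variables, say $Z_A=f\tilde f$. By multilinearity, $f$ and $\tilde f$ use disjoint variables. Let $J$ index the variables of $f$, and put $f_j=z_j\,\partial f/\partial z_j$ for $j\in J$.

Fix $i\in J$. Since $z_i$ does not divide $f$, there are $x,y\in A$ with $\ell_i(x)\ne\ell_i(y)$ and $\ell_j(x)=\ell_j(y)$ for all $j\notin J$. Take $p=h\prod_jz_j^{\ell_j}$ and multiply it by $1+t$ on $A$. The result lies in $he^V$, and $p_x/p_y$ is unchanged. For $j\in J$, the mass of $A_j$ becomes $Z_{A_j}+tf_j\tilde f$. The logarithmic derivative of (2) in $t$ is therefore
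$$\sum_{j\in J}\frac{\varepsilon_j(\ell_j(x)-\ell_j(y))}{t+Z_{A_j}/(f_j\tilde f)}=0.$$
The pole of term $i$ must cancel, so $Z_{A_i}f_k=Z_{A_k}f_i$ for some $k\in J\setminus\{i\}$.

Every irreducible non-monomial factor of $f_i$ or $f_k$ has fewer variables than $f$, so it divides neither $Z_{A_i}$ nor $Z_{A_k}$. Unique factorization gives $Z_{A_k}=c\,z^uZ_{A_i}$ for an integer vector $u$ and some $c>0$.

Matching monomials gives a bijection $\sigma:A_i\to A_k$ such that, for each $p\in he^V$, the ratio $r=p_{\sigma(x)}/p_x$ does not depend on $x$. Moreover, $\ell_i$ is constant on $A_k$. As $A_i$ and $A_k$ are distinct sets of equal size, they are disjoint.

*Step 5: induction.* By Step 1 with $w=-\ell_k$, the restriction of $he^V$ to $\mathcal X\setminus A_k$ arises by repeated splitting. Multiplying by powers of $e^{\ell_k}$ varies $r$ freely without changing this restriction. Merging each $\sigma(x)$ into $x$ multiplies the restriction by $(1+r)^{\ell_i}$, which preserves the restricted cone. So $he^V$ is its split along $A_i$, with $s=r/(1+r)$. This proves the Claim.

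*Step 6: the circuit.* We first build a graph without variable leaves, allowing childless product nodes. Start with a root sum node with one edge to a childless product. We maintain four properties: no tree visits a sum node twice, trees correspond bijectively to outcomes, the distributions are the products of edge weights, and the indicators $\mathbb 1_e$ of sum edges span $V$.

Every event indicator $\mathbb 1_A$ is a sum of edge indicators. To see this, write $\mathbb 1_A=\sum_ec_e\mathbb 1_e$, and let $m(n)$ be the least total $c$-weight of a tree below node $n$. For a sum edge $e=(n,n')$ put
$$r_e=c_e+m(n')-m(n),$$
omitting $m(n)$ when $n$ is the root. Telescoping gives $\mathbb 1_A=\sum_er_e\mathbb 1_e$. Each $r_e$ is a value of $\mathbb 1_A$ or a nonnegative difference of two values, so $r_e\in\{0,1\}$.

To *attach* a node along $A$, replace the child of every edge with $r_e=1$ by the product of that child and the new node. A tree then visits the new node once if its outcome is in $A$, and otherwise not at all. A split is realized by attaching one sum node with two edges to childless products. This preserves all four properties.

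After the last split, attach the leaf $\mathbb 1[X_i=b]$ along $\{x:x_i=b\}$ for every $i$ and $b$. These sets are events because $V$ contains the affine functions. Each tree now has exactly one leaf for each variable, and these leaves spell its outcome.

Subtrees below a node are interchangeable, so they all use the same variables, each once. The circuit is therefore smooth and decomposable. Distinct trees spell distinct outcomes, so it is deterministic. A node involving no variable has only one subtree and computes the constant $1$, so it can be deleted. □
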